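# Spectral gaps of random graphs with discrete scale invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Scale Model is a random graph with infinite-mean node fitness that keeps its form when nodes are aggregated. Its spectrum has been linked to discrete scale invariance, but only for a Pareto fitness, whose tail has no preferred scale ratio. We ask what happens when invariance is required for a single block size $b$, so that the invariant fitness laws are semistable. For these laws, and for laws close to them in the tail (including the Pareto and St Petersburg laws), we prove that the eigenvalues of order $\sqrt n$ of the realized adjacency matrix follow a band structure. Each band away from zero holds asymptotically $\log_b n$ eigenvalues. A trace formula involving the Gamma function gives a dichotomy. If the tail is a pure power law, all gaps are closed. Otherwise some gap is open for all but finitely many values of the fractional part of $\log_b n$. Finally, take an invariant law and a threshold in an open $j$-th gap, outside a discrete exceptional set. Far from both ends of the renormalization flow, one aggregation step removes, with high probability, exactly $2j$ eigenvalues whose modulus exceeds the threshold.

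## Introduction

In a fitness model of a network, each node carries a weight, and two nodes are linked with a probability that depends on their weights [1]. The Multi-Scale Model (MSM) is the member of this family that keeps its form when nodes are merged into blocks and their weights are added [2]. There are rigorous results on its degrees [3] and on its role as an attractor of the aggregation map [4].

Catanzaro, Hazra and Garlaschelli [5] studied its spectrum for Pareto weights. By a formal calculation on the expected adjacency matrix, supported by simulations, they found leading eigenvalues of order $\sqrt n$ that alternate in sign and are given by the Gamma function. They interpreted the log-periodic eigenvectors as a mark of discrete scale invariance [6].

A Pareto tail, however, is invariant under every rescaling. So are the tails of the stable laws that serve as fixed points in [2,4]. Invariance for a single block size admits many more fixed points, the semistable laws [7], and their scale invariance is in general only discrete. This raises a question: *can the spectrum of the graph distinguish discrete from continuous scale invariance?*

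We show that it can, and that the distinguishing feature is a spectral gap. Under the tail assumption (H) below, the leading eigenvalues form bands, and the gaps between them are closed at all system sizes exactly when the tail is a pure power law. The model of [5] is thus the gapless member of a family. For it we obtain a proof of the Gamma-function law, for the realized graph and ranks of order $\ln n$.

The closest mathematical work concerns Hankel operators that commute with one dilation. Pushnitski and Sobolev [8] used elliptic functions to show that their non-flat bands are monotone and do not overlap. Pastur and Pushnitski [9] studied the ergodic generalization. Our operator has a different kernel and carries an arbitrary periodic measure in both variables, and we treat it by total positivity. The dichotomy is modelled on Borg's theorems for Hill's equation [10] and on the trace-formula approach to them [11].

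## Results

### Model definition and discrete invariance

Fix $0<\alpha<1$ and an integer $b\ge2$, and put $T=\ln b$. The $n$ nodes have independent weights $x_i>0$ with law $\rho$. Given the weights, distinct nodes are linked independently with probability
$$p_{ij}=1-e^{-\varepsilon x_ix_j}.\tag{1}$$
Let $\mathbf A$ be the adjacency matrix. We write
$$M=\varepsilon^{-\alpha}=b^Ne^{\tau},\qquad N\in\mathbb N,\quad 0\le\tau<T,$$
and assume $n\ge M\ge b$. We call $\tau$ the *phase*. The scaling of [5] is $M=n$.

An aggregation step splits the nodes into predetermined blocks of size $b$, and links two blocks if some edge joins them. The new graph again obeys (1), with summed weights [2]. We call $\rho$ *invariant* if $x_1+\dots+x_b$ has the law of $b^{1/\alpha}x_1$. The invariant laws are the positive semistable laws [7], given by $\mathbb Ee^{-ux}=e^{-\psi(u)}$ with
$$\psi(u)=\int_0^\infty(1-e^{-uy})\,\nu(dy),\qquad \nu(b^{1/\alpha}\,\cdot)=b^{-1}\nu(\cdot).\tag{2}$$
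Here $\nu$ is any nonzero locally finite measure on $(0,\infty)$ with this scaling. For an invariant law, one step acts as
$$(n,M)\longmapsto(n/b,\;M/b^2).\tag{3}$$
It preserves $\tau$ and $n/\sqrt M$, and lowers $N$ by two.

Throughout, we assume only that for some such $\nu$ and some $\delta>0$,
$$\chi(u):=1-\mathbb Ee^{-ux}=\psi(u)+O\big(u^{\alpha(1+\delta)}\big),\qquad u\to0.\tag{H}$$
This holds for all invariant laws and for the Pareto law. It also holds for the St Petersburg law $\mathbb P(x=b^{l/\alpha})=(b-1)b^{-l}$, $l\ge1$.

Let $m$ be the image of $y^\alpha\nu(dy)$ under $s=\alpha\ln y$. By (2), $m$ is a $T$-periodic measure on $\mathbb R$. Its Fourier coefficients are
$$c_q=\frac1T\int_{[0,T)}e^{2\pi\mathrm iqs/T}\,m(ds).$$
We say that the tail is a *pure power law* if $m$ is a multiple of Lebesgue measure. For Pareto weights, $m(ds)=ds$.

### Band structure

In logarithmic variables, (1) gives rise to the function
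$$w(u)=e^{-u/2}\big(1-\exp(-e^{u/\alpha})\big),\qquad 0<w(u)\le e^{-|u|/2}.$$
Its Fourier transform is
$$\hat w(\xi)=\int w(u)e^{-\mathrm i\xi u}du=-\alpha\,\Gamma\!\left(-\tfrac\alpha2-\mathrm i\alpha\xi\right).$$
This never vanishes and decays exponentially. By the product formula for $\Gamma$, its modulus is strictly decreasing in $|\xi|$.

For real $\tau$ and $\theta$, let $K_{\tau,\theta}$ be the operator on $L^2([0,T),m)$ with kernel
$$\sum_{l\in\mathbb Z}e^{\mathrm il\theta}\,w(s+t+lT-\tau).$$
We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of an operator $X$, padded with zeros. Those of $K_{\tau,\theta}$ are continuous in $(\tau,\theta)$, $T$-periodic in $\tau$, and even and $2\pi$-periodic in $\theta$. Define the *band function*
$$\Lambda_\tau(z)=\sigma_j(K_{\tau,\pi z})\quad\text{for } j-1<z\le j,\qquad \Lambda_\tau(0)=\Lambda_\tau(0+).$$
It is left-continuous and can jump only at integers. Let $J\le\infty$ be the number of points of the support of $m$ in $[0,T)$.

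**Theorem 1.** *The function $\Lambda_\tau$ is nonincreasing and tends to zero. It is positive and strictly decreasing on $[0,J)$, and vanishes on $(J,\infty)$. If $m(ds)=ds$, then $\Lambda_\tau(z)=|\hat w(\pi z/T)|$.*

The $j$-th *band* is the closure of $\Lambda_\tau((j-1,j])$. The $j$-th *gap* is the interval $(\Lambda_\tau(j+),\Lambda_\tau(j))$, and we call it *open* if it is nonempty. By Theorem 1, bands meet at most at their endpoints.

### Eigenvalues of the realized matrix

List the positive eigenvalues of $\mathbf A$ as $\lambda_1\ge\lambda_3\ge\cdots$ and the negative ones as $\lambda_2\le\lambda_4\le\cdots$, padding both lists with zeros. Put $\tilde\lambda_k=\sqrt M\,\lambda_k/n$, which equals $\lambda_k/\sqrt n$ when $M=n$.

**Theorem 2.** *Under (H), there is a constant $C$, depending only on $\alpha$, $b$ and $\rho$, such that for all $n\ge M\ge b$,*
$$\mathbb E\sum_{k\ge1}\Big(\tilde\lambda_k-(-1)^{k+1}\Lambda_\tau(k/N)\Big)^4\le C.\tag{4}$$

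So the expected number of eigenvalues that miss their prediction by $d$ or more is at most $Cd^{-4}$, at every system size. In particular, if $E$ lies in the $j$-th gap at distance at least $d$ from its ends, then
$$\mathbb E\,\Big|\#\{k:|\tilde\lambda_k|>E\}-jN\Big|\le Cd^{-4}.\tag{5}$$
A compact part of an open gap therefore contains a bounded expected number of the $|\tilde\lambda_k|$. By contrast, at fixed phase, a band that does not reach zero contains $(1+o(1))N$ of them, in probability.

For Pareto weights with $M=n$, Theorems 1 and 2 give
$$(-1)^{k+1}\frac{\lambda_k}{\sqrt n}\longrightarrow\alpha\left|\Gamma\!\left(-\tfrac\alpha2+\mathrm i\pi\alpha z\right)\right|\quad\text{in probability, if }\frac{k}{\ln n}\to z\in(0,\infty).\tag{6}$$
Indeed, $|\lambda_k|$ is monotone along each parity, so a deviation at one such index would force deviations at order $\ln n$ indices. This is the law found in [5] for the expected matrix. It holds for every $z$, including values beyond the cutoff that [5] associates with the norm of the noise.

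### Opening of the gaps

The ratio $b$ has dropped out of (6), and no gap appears. This happens only for pure power laws.

**Theorem 3.**

*(i) For odd $j$ there are continuous functions $\gamma_j$, with $\gamma_j(\tau+T)=-\gamma_j(\tau)$, such that $|\gamma_j(\tau)|$ is the length of the $j$-th gap and*
$$\sum_{j\text{ odd}}\gamma_j(\tau)=-\alpha\sum_{q\in2\mathbb Z+1}c_q\,\Gamma\!\left(-\frac\alpha2-\frac{\mathrm i\pi\alpha q}{T}\right)e^{-\mathrm i\pi q\tau/T}.\tag{7}$$

*(ii) If the tail is a pure power law, all gaps are closed at every phase. Otherwise, at least one gap is open for all but finitely many $\tau\in[0,T)$.*

*(iii) The map $\tau\mapsto\Lambda_\tau$ has exactly the same periods as $m$.*

Part (iii) says that the band function, followed across system sizes, determines every scale ratio under which $\nu$ is invariant. Part (i) also bounds the gaps from below: their total length, averaged over the phase, is at least $|c_q\hat w(\pi q/T)|$ for every odd $q$.

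For example, St Petersburg weights have $m=(b-1)\sum_l\delta_{lT}$. There is a single nonzero band,
$$\Lambda_\tau(z)=(b-1)\Big|\sum_{l\in\mathbb Z}e^{\mathrm i\pi lz}\,w(lT-\tau)\Big|,\qquad0\le z\le1.$$
At all but finitely many phases, a gap separates this band from zero. Since $\gamma_1$ changes sign, exceptional phases do occur.

### Spectrum under coarse-graining

By (3), aggregation of an invariant law leaves the bands and the eigenvalue scale unchanged, while it increases $n/M$. When $n/M$ is large, the error in (5) stops being random.

**Theorem 4.** *Assume (H). Fix $\tau$ and an open gap $I$ with label $j$. There is a nonincreasing function $c:I\to\mathbb Z$ such that the following holds at each continuity point $E$ of $c$. If $M=b^Ne^\tau$, $N\to\infty$ and $n/M\to\infty$, then with probability tending to one,*
$$\{k:|\tilde\lambda_k|>E\}=\{1,2,\dots,jN+c(E)\}.$$

The discontinuities of $c$ are isolated in $I$. Now take an invariant law, and start from $M=n$ at a fixed phase, with $n$ divisible by $b^{\ell+1}$. Let $\ell\to\infty$ and $\log_bn-2\ell\to\infty$, and apply Theorem 4 at levels $\ell$ and $\ell+1$. With probability tending to one, *this aggregation step removes exactly $j$ eigenvalues above $E\sqrt n$ and exactly $j$ below $-E\sqrt n$.*

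## Discussion

A scale ratio plays the role of a lattice spacing in the logarithm of the weight. The leading spectrum of the MSM is then that of a one-dimensional crystal with about $\log_bn$ cells. A pure power law is a homogeneous medium and has no gaps. Any discrete modulation opens a gap at almost every phase, and each aggregation step shortens the crystal by two cells.

When $M=n$, the bound (4) does not determine an eigenvalue of fixed rank such as $\lambda_1$. Our results do not describe the eigenvectors or the bulk. The Gamma factors in (7) are small for small $b$, and $N$ grows slowly, so the gaps may be hard to see in simulations. We leave open whether a modulated law with $J=\infty$ can have only finitely many open gaps.

## Methods

Constants $C$ may change from line to line and depend only on $\alpha$, $b$ and $\rho$. We write $\|\cdot\|_p$ for Schatten norms. A measure on $\mathbb R$ is *translation bounded* if every unit interval has mass at most $C$. We use the following standard results.

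- **Mirsky and Lidskii** [12]. For compact operators, the $\ell^p$ distance between the sequences of singular values is at most $\|X-Y\|_p$, for $1\le p\le\infty$. The same holds for the ordered eigenvalues of Hermitian matrices.
- **Jentzsch.** If a compact self-adjoint integral operator has a strictly positive kernel, its norm is a simple eigenvalue and all other eigenvalues are smaller in modulus.
- **Descartes' rule** [13]. If $y_1<y_2<\cdots$, a nonzero finite sum $\sum d_ie^{-xy_i}$ has at most as many real zeros as $(d_i)$ has sign changes.
- **Gantmacher and Krein** [14]. Suppose that for each $r$ all $r\times r$ minors of a real square matrix have the same strict sign $e_r$, and put $e_0=1$. Then the eigenvalues are real with distinct moduli, and the $r$-th largest in modulus has sign $e_r/e_{r-1}$.

Three ideas are borrowed. The zero counting in Lemma S1 comes from cyclic variation diminution [15]. The comparison of a sampled kernel with an integral operator follows [16]. Lemma S3 adapts Berg's gradual exchange technique [17].

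---

# Supplementary Information

## Ring operators and proof of Theorem 1

This section and the proof of Theorem 3 apply to any nonzero periodic measure $m$ and any real period $T>0$. Let $B_N$ be the self-adjoint operator on $L^2(\mathbb R/NT\mathbb Z,m)$ with kernel $W(s+t-\tau)$, where
$$W(u)=\sum_lw(u+lNT).$$
The Fourier coefficients of $W$ are $\hat w(2\pi q/NT)/NT$. They are nonzero and decay exponentially, so $W$ is real analytic.

**Lemma S1.** *If $p$ is odd and $p\le NJ$, then $\sigma_p(B_N)>\sigma_{p+1}(B_N)$.*

*Proof.* Take $0\le t_1<\dots<t_p<NT$ and real numbers $d_i$, not all zero. We claim that
$$F(s)=\sum_id_iW(s+t_i)$$
has fewer than $p$ zeros per period. The Fourier coefficients of $F$ do not all vanish, so $F$ vanishes on no interval.

Suppose that $F$ has $p$ zeros in a period. Between two consecutive ones, the periodic function $G=F'+F/2=e^{-s/2}(e^{s/2}F)'$ takes both signs. Moreover,
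$$G(s)=\sum_{l\in\mathbb Z}\sum_id_i\,w_1(s+t_i+lNT),\qquad w_1(u)=\alpha^{-1}e^{(1/\alpha-1/2)u}\exp(-e^{u/\alpha}).$$
Let $G_R$ be the sum restricted to $|l|\le R$. Since $w_1$ decays exponentially, $G_R$ retains these $p$ sign changes in all but a bounded number of the $2R+1$ central periods. It therefore has at least $2pR-O(1)$ zeros.

On the other hand, $G_R$ is a positive function times an exponential sum in $x=e^{s/\alpha}$. The ordered coefficients of this sum have the signs of $(d_1,\dots,d_p)$, repeated $2R+1$ times. A cyclic sequence has an even number of sign changes, which here is at most $p-1$. By Descartes' rule, $G_R$ has at most $(p-1)(2R+1)$ zeros. This is a contradiction for large $R$, and the claim follows.

Consequently $\det[W(s_i+t_{i'}-\tau)]_{i,i'\le p}$ never vanishes on pairs of strictly increasing $p$-tuples in $[0,NT)$. These pairs form a convex set, so the determinant has constant sign. It is the kernel of the $p$-th exterior power of $B_N$, which acts on a nonzero space because $p\le NJ$. Jentzsch's theorem gives $\sigma_1\cdots\sigma_p>\sigma_1\cdots\sigma_{p-1}\sigma_{p+1}$. ∎

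**Lemma S2.** *We have $\sigma_1(B_N)=\Lambda_\tau(0)$ and, for $r\ge1$,*
$$\sigma_{2r}(B_N)=\Lambda_\tau(2r/N),\qquad\sigma_{2r+1}(B_N)=\Lambda_\tau\big((2r/N)+\big).$$

*Proof.* Call the right-hand sides $a_1,a_2,\dots$. For $\theta\in2\pi\mathbb Z/N$, let $\mathcal H_\theta$ be the space of functions with $f(s+T)=e^{\mathrm i\theta}f(s)$. The operator $B_N$ maps $\mathcal H_\theta$ to $\mathcal H_{-\theta}$ and acts there as $K_{\tau,\theta}$. Its singular values are therefore those of these $N$ operators taken together.

The list $(a_k)$ contains the same values with the same multiplicities. Indeed, $a_1=\sigma_1(K_{\tau,0})$. If $z=2r/N\in(j-1,j)$, then $a_{2r}$ and $a_{2r+1}$ are the equal numbers $\sigma_j(K_{\tau,\pm\pi z})$. If $z=j$, they are $\sigma_j(K_{\tau,\pi j})$ and $\sigma_{j+1}(K_{\tau,\pi j})$. In both cases $a_{2r}\ge a_{2r+1}$. It remains to show that the whole list is ordered.

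For $m(ds)=ds$, the operator sends $e^{\mathrm i\xi t}$ to $\hat w(-\xi)e^{-\mathrm i\xi(s-\tau)}$. Thus $K_{\tau,\theta}$ has singular values $|\hat w((\theta+2\pi l)/T)|$, $l\in\mathbb Z$. Hence $\Lambda_\tau(z)=|\hat w(\pi z/T)|$, and the list is ordered.

In general, put $m_\eta=(1-\eta)m+\eta\,ds$, and let $g_\eta$ be its density with respect to $m+ds$. Up to zero eigenvalues, the operators for $m_\eta$ are $\sqrt{g_\eta}\,K\sqrt{g_\eta}$ on one fixed space. They are therefore norm continuous in $\eta\in[0,1]$.

For $\eta>0$, Lemma S1 shows that the interval $(\sigma_{2r+2}(B_N),\sigma_{2r+1}(B_N))$ is nonempty for every $r\ge0$. Each $a_k$ is continuous in $\eta$ and never lies in this interval. So it stays on the same side of the interval as at $\eta=1$. Thus $a_k=\sigma_k(B_N)$ for $\eta>0$, and by continuity for $\eta=0$. ∎

*Proof of Theorem 1.* Write two nonnegative rationals as $z=2r/N<z'=2r'/N$. Lemma S2 gives $\Lambda_\tau(z)\ge\Lambda_\tau(z+)\ge\Lambda_\tau(z')$. If $z<J$, then $2r+1\le NJ$, and Lemma S1 makes the second inequality strict. Left-continuity extends monotonicity to all real arguments, and strictness on $[0,J)$ follows by inserting rationals.

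The function vanishes beyond $J$ because $K_{\tau,\theta}$ has rank at most $J$. It tends to zero because $\|K_{\tau,\theta}\|_2$ is bounded. The formula for $m(ds)=ds$ was obtained above. ∎

## Comparison with the ring and proof of Theorem 2

The scaling of $\psi$ and (H) give $\chi(u)\le C\min(1,u^\alpha)$, and hence $\mathbb P(x^\alpha\ge y)\le C/y$. With $\chi_i=\chi(\varepsilon x_i)$, integrating this tail bound gives
$$\mathbb E\chi_1^2\le C/M,\qquad\mathbb E\chi_1\le CM^{-1/2}\le Cn/M.\tag{S1}$$

### Alternation of signs

Let $\mathbf P$ have entries $1-e^{-\varepsilon x_ix_j}$, including on the diagonal. Suppose first that the weights are distinct, and sort them. Write $1-e^{-xy}=y\int_0^xe^{-uy}du$ and subtract consecutive rows. Every $r\times r$ minor becomes a positive mixture of determinants $\det[e^{-u_iy_j}]$ with increasing $u_i$ and $y_j$. These have sign $(-1)^{r(r-1)/2}$.

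By Gantmacher and Krein, $\lambda_k(\mathbf P)=(-1)^{k+1}\sigma_k(\mathbf P)$, with the eigenvalues listed as in Theorem 2. This identity extends to tied weights by continuity.

Let $\mathbf H=\mathbf A-\mathbb E[\mathbf A\mid x]$. Only closed walks that use each of their edges at least twice contribute to $\mathbb E\operatorname{Tr}\mathbf H^4$, so
$$\mathbb E\operatorname{Tr}\mathbf H^4\le2n^3\,\mathbb E\chi_1^2+n^2\,\mathbb E\chi_1\le Cn^3/M.$$
The diagonal of $\mathbf P$ has $\|\cdot\|_4^4\le n$. We apply Lidskii's inequality to $\mathbf A\oplus0$ and $\mathbf P\oplus0$, and Mirsky's to $\mathbf A$ and $\mathbf P$. This gives
$$\mathbb E\sum_k\big(\lambda_k-(-1)^{k+1}\sigma_k(\mathbf A)\big)^4\le Cn^3/M.\tag{S2}$$

### Integral operator

Let $\Pi$ be the operator on $L^2(\rho)$ with kernel $1-e^{-\varepsilon xy}$. Put $f_i(y)=1-e^{-\varepsilon x_iy}$ and $Q_{ij}=\langle f_i,f_j\rangle_{L^2(\rho)}$.

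For $i\ne j$, given $x_i$ and $x_j$, the entry $(\mathbf A^2)_{ij}$ is binomial with parameters $n-2$ and $Q_{ij}$. Therefore
$$\mathbb E\big((\mathbf A^2)_{ij}-nQ_{ij}\big)^2\le(n+2)\,\mathbb EQ_{12}=(n+2)\,\mathbb E\chi_1^2.$$
Given $x_i$, the entry $(\mathbf A^2)_{ii}$ is binomial with parameters $n-1$ and $\chi_i$, and $0\le Q_{ii}\le\chi_i$. Its mean square distance from $nQ_{ii}$ is at most $2n^2\mathbb E\chi_1^2+n\mathbb E\chi_1$. Summing and using (S1), we get $\mathbb E\|\mathbf A^2-nQ\|_2^2\le Cn^3/M$.

The matrix $Q$ has the same nonzero eigenvalues as $S=\sum_if_i\otimes f_i$. This is a sum of independent operators with $\mathbb ES=n\Pi^2$, so
$$\mathbb E\|S-n\Pi^2\|_2^2\le n\,\mathbb E\|f_1\|^4\le n\,\mathbb E\chi_1^2\le Cn/M.$$
Now use Mirsky's inequality twice, together with $(a-a')^4\le(a^2-a'^2)^2$ for $a,a'\ge0$. Combining the result with (S2) and multiplying by $M^2/n^4$ gives
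$$\mathbb E\sum_k\big(\tilde\lambda_k-(-1)^{k+1}\sigma_k(\sqrt M\,\Pi)\big)^4\le CM/n.\tag{S3}$$

### Passage to the periodic measure

Put $L=\ln M$. Let $Z_L(\mu,\mu')$ be the operator from $L^2(\mu')$ to $L^2(\mu)$ with kernel $w(s+t-L)$. Its adjoint is $Z_L(\mu',\mu)$.

Let $\bar m$ be the image of $x^\alpha\rho(dx)$ under $s=\alpha\ln x$. It is translation bounded, by the tail bound. Multiplication by $x^{-\alpha/2}$ shows that $\sqrt M\,\Pi$ is unitarily equivalent to $Z_L(\bar m,\bar m)$.

Let $m_+$ and $\nu_+$ be the restrictions of $m$ to $[0,\infty)$ and of $\nu$ to $[1,\infty)$. Replacing $\mu'=\bar m$ by $m_+$ changes the kernel of $Z_LZ_L^*$ by $G(s-L,s'-L)$, where
$$G(v,v')=e^{-(v+v')/2}\int(1-e^{-uy})(1-e^{-u'y})\,(\rho-\nu_+)(dy),$$
with $u=e^{v/\alpha}$ and $u'=e^{v'/\alpha}$. Take $v\le v'$. Bounding the second factor in the integral by one gives
$$|G|\le Ce^{-(|v|+v')/2}.\tag{S4}$$

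The integral also equals $r(u)+r(u')-r(u+u')$, where $r(u)=\int(1-e^{-uy})(\rho-\nu_+)(dy)$. We may assume $\alpha(1+\delta)\le1$. The part of $\nu$ below $1$ contributes $O(u)$ to $\psi$, and $r$ is bounded. So (H) gives $|r(u)|\le Cu^{\alpha(1+\delta)}$ for all $u>0$, and
$$|G|\le Ce^{(v'-v)/2+\delta v'}.\tag{S5}$$

For $v'\ge0$ we use (S4). For $v'<0$ we multiply the power $3/4$ of (S4) by the power $1/4$ of (S5), which gives $|G|\le Ce^{-(v'-v)/4+\delta v'/4}$. In both cases $|G|\le Ce^{-\kappa(|v|+|v'|)}$ for some fixed $\kappa>0$.

Thus the change in $Z_LZ_L^*$ has Hilbert–Schmidt norm at most $C$ for translation bounded $\mu$, uniformly in $L$. Replacing the two measures in turn, we obtain
$$\sum_k\big(\sigma_k(Z_L(\bar m,\bar m))-\sigma_k(Z_L(m_+,m_+))\big)^4\le C.\tag{S6}$$

### Closing the ring

On $[0,NT)^2$, the kernel of $B_N$ is $\sum_lw(s+t-L+lNT)$. The term $l=0$ is the kernel of $Z_L(m_+,m_+)$. The other terms sum to at most
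$$Ce^{-(s+t)/2}+Ce^{-(2NT-s-t)/2}.$$
For $s\ge NT$ and $t\ge0$ we have $w(s+t-L)\le Ce^{-(s-NT+t)/2}$, and the same holds with $s$ and $t$ exchanged. Hence
$$\|Z_L(m_+,m_+)-B_N\oplus0\|_2\le C.$$

Finally, Lemma S2 and Theorem 1 give $\sigma_k(B_N)\ge\Lambda_\tau(k/N)\ge\sigma_{k+1}(B_N)$. These two sequences therefore have $\ell^1$ distance at most $\Lambda_\tau(0)\le C$. Together with (S3) and (S6), this proves (4). ∎

## Trace formula and proof of Theorem 3

**(i)** The operator $K_{\tau,\pi}$ is real and symmetric. Let $\kappa_1^+\ge\kappa_2^+\ge\cdots$ be its positive eigenvalues and $\kappa_1^-\ge\kappa_2^-\ge\cdots$ the moduli of its negative ones, padded with zeros. We claim that
$$\{\kappa_r^+,\kappa_r^-\}=\{\sigma_{2r-1}(K_{\tau,\pi}),\,\sigma_{2r}(K_{\tau,\pi})\}.\tag{S7}$$

We use the deformation $m_\eta$ again. For $\eta>0$, Theorem 1 gives $\sigma_{2r}(K_{\tau,\pi})>\sigma_{2r+1}(K_{\tau,\pi})$. So the number of positive eigenvalues among the $2r$ of largest modulus is constant on $(0,1]$. At $\eta=1$ this number is $r$. Indeed, for each odd $q$ the operator exchanges the lines spanned by $e^{\pm\mathrm i\pi qs/T}$, and so has eigenvalues $\pm|\hat w(\pi q/T)|$ on their span. This proves (S7) for $\eta>0$, and by continuity for $\eta=0$.

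Put $\gamma_{2r-1}=\kappa_r^+-\kappa_r^-$. By (S7), its modulus is the length of gap $2r-1$. It is antiperiodic because $K_{\tau+T,\pi}=-K_{\tau,\pi}$.

By Poisson summation, the kernel of $K_{\tau,\pi}$ is
$$\frac1T\sum_{q\text{ odd}}\hat w(\pi q/T)\,e^{\mathrm i\pi q(s+t-\tau)/T}.$$
This is a sum of rank-one operators that converges in trace norm. Its trace is the right side of (7), and the sum of its eigenvalues is the left side.

**(ii)** The first statement follows from Theorem 1. For the second, suppose that all gaps are closed for infinitely many $\tau\in[0,T)$. The right side of (7) is real analytic in $\tau$, so it vanishes identically. Since $\Gamma$ has no zeros, $c_q=0$ for all odd $q$. Hence $m$ has period $T/2$.

Let $\Lambda'_\tau$ be the band function defined with the period $T/2$. A ring of $N$ cells of length $T$ is also a ring of $2N$ cells of length $T/2$. Lemma S2 therefore gives $\Lambda'_\tau(z)=\Lambda_\tau(2z)$ for rational $z$, and left-continuity gives it for all $z$. So $\Lambda'_\tau$ has no jumps at the same infinite, bounded set of phases.

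Repeating the argument, $m$ has period $T/2^p$ for every $p$. Then $c_q=0$ for all $q\ne0$, and the tail is a pure power law.

**(iii)** If $m$ has period $h$, the operators $B_N$ at phases $\tau$ and $\tau+h$ differ by a unitary translation. Lemma S2 then gives $\Lambda_{\tau+h}=\Lambda_\tau$.

Conversely, Parseval's identity in $\theta$ and Poisson summation give
$$\int_0^\infty\Lambda_\tau(z)^2dz=\frac1{2\pi}\int_0^{2\pi}\|K_{\tau,\theta}\|_2^2\,d\theta=T\sum_{q\in\mathbb Z}c_q^2\,\widehat{w^2}(2\pi q/T)\,e^{-2\pi\mathrm iq\tau/T}.$$
Here
$$\widehat{w^2}(\xi)=\alpha\,\Gamma(-\alpha-\mathrm i\alpha\xi)\,\big(2^{\alpha+\mathrm i\alpha\xi}-2\big),$$
which never vanishes because $2^\alpha<2$. If $h$ is a period of $\tau\mapsto\Lambda_\tau$, it follows that $e^{2\pi\mathrm iqh/T}=1$ whenever $c_q\ne0$. So $h$ is a period of $m$. ∎

## Detaching a ring and proof of Theorem 4

Fix $\tau$, and write $Y_N=Z_{NT+\tau}(\bar m,\bar m)$.

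**Lemma S3.** *For each $d>0$ there is $N_0$ such that, for all $N,N'\ge N_0$,*
$$\sup_k\big|\sigma_k(Y_{N+N'})-\sigma_k(Y_N\oplus B_{N'})\big|\le d.$$

*Proof.* We first make the measure exactly periodic on a half-line. By (H), $b^l\chi(b^{-l/\alpha}u)\to\psi(u)$ as $l\to\infty$. By the continuity theorem for Laplace transforms, $b^l\,\mathbb P(b^{-l/\alpha}x\in\cdot)\to\nu$ vaguely on $(0,\infty)$. Equivalently, $\bar m(\cdot+lT)\to m$ vaguely.

Let $h_R$ be $0$ up to $R-1$, $1$ from $R$ on, and linear in between. Put $\mu=(1-h_R)\bar m+h_Rm$. Replacing $\bar m$ by $\mu$ in the second slot changes the kernel of $Z_LZ_L^*$ by
$$\int w(s+t-L)\,w(s'+t-L)\,h_R(t)\,(\bar m-m)(dt).$$
The integrands are uniformly Lipschitz and lie under translates of one exponential envelope. So this kernel tends to zero as $R\to\infty$, uniformly in $s$, $s'$ and $L$. It is also bounded by $Ce^{-|s-s'|/4}$. By the Schur test, its operator norm tends to zero.

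We replace both measures in turn. It then suffices to prove the lemma with $\mu$ in place of $\bar m$, for a fixed $R$.

Put $L=NT+\tau$ and $D=N'T$. Let $\mu^L$ be the image of $\mu$ under $t\mapsto L-t$, and $m^\tau$ the image of $m$ under $t\mapsto\tau-t$. After this reflection, $Z_L(\mu,\mu)$ is the operator from $L^2(\mu^L)$ to $L^2(\mu)$ with kernel $w(s-t)$. Likewise, $B_{N'}$ has the $D$-periodization of this kernel and maps $L^2(m^\tau)$ to $L^2(m)$ on the ring. We will use three facts:

- $\mu=m$ on $[R,\infty)$;
- $\mu^L=m^\tau$ on $(-\infty,L-R]$;
- $\mu^{L+D}$ is the translate of $\mu^L$ by $D$.

Take $1\le\Delta<\min(D,L-2R)$. Let $\phi$ rise linearly from $0$ to $\pi/2$ on $[R,R+\Delta]$ and be constant on either side. Put $\zeta(s)=e^{\mathrm i\pi s/D}\sin\phi(s)\cos\phi(s-D)$. Define $UF=(F_1,F_2)$ by
$$F_1(s)=\cos\phi(s)F(s)+\sin\phi(s)F(s+D),\qquad F_2(s)=\sum_l\zeta(s+lD)F(s+lD).$$
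For $R\le s<R+D$, the second formula reads
$$F_2(s)=e^{\mathrm i\pi s/D}\big(\sin\phi(s)F(s)-\cos\phi(s)F(s+D)\big).$$
By the three facts, $U$ is unitary from $L^2(\mu)$ onto $L^2(\mu)\oplus L^2(\mathbb R/D\mathbb Z,m)$. It is also unitary from $L^2(\mu^{L+D})$ onto $L^2(\mu^L)\oplus L^2(\mathbb R/D\mathbb Z,m^\tau)$.

The first component of $\big(UZ_{L+D}-(Z_L\oplus B_{N'})U\big)F$ is
$$\int w(s-t)\,[\cos\phi(s)-\cos\phi(t)]\,F(t)\,\mu^{L+D}(dt)+\int w(s-t)\,[\sin\phi(s)-\sin\phi(t)]\,F(t+D)\,\mu^L(dt).$$
The second component is
$$\sum_l\int w(s+lD-t)\,[\zeta(s+lD)-\zeta(t)]\,F(t)\,\mu^{L+D}(dt).$$
The functions $\cos\phi$, $\sin\phi$ and $\zeta$ have Lipschitz constants at most $2\pi/\Delta$. In the last sum, a term vanishes unless $s+lD$ or $t$ lies in the support of $\zeta$, which is an interval shorter than $2D$. The Schur test therefore bounds both components by $C/\Delta$ in operator norm. Since $\Delta$ can be taken large when $N$ and $N'$ are large, the lemma follows. ∎

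*Proof of Theorem 4.* For $E\in I$, put
$$\xi_N(E)=\#\{k:\sigma_k(Y_N)>E\}-jN.$$
By Lemma S2 and Theorem 1, $B_{N'}$ has exactly $jN'$ singular values above any point of $I$. So if $E\pm d\in I$ and $N,N'\ge N_0$, Lemma S3 gives
$$\xi_N(E+d)\le\xi_{N+N'}(E)\le\xi_N(E-d).$$
Letting $N'\to\infty$ shows that $c(E)=\liminf_N\xi_N(E)$ is finite. It also gives $\limsup_N\xi_N(E)\le c(E-d)$.

The function $c$ is nonincreasing and integer valued, so it is constant near each continuity point $E$. For small $d$ and all large $N$, we therefore have $\xi_N(E\pm d)=c(E)$. This means that the first $jN+c(E)$ singular values of $Y_N$ exceed $E+d$, and all others are at most $E-d$.

Finally, when $n/M\to\infty$, (S3) shows that $\sup_k\big||\tilde\lambda_k|-\sigma_k(Y_N)\big|\to0$ in probability. This proves the theorem. ∎
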